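# A threshold for the augmentation parameter: the number of Tchebycheff subproblems in discrete bicriteria and tricriteria optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dächert, Gorski and Klamroth chose the parameters of the augmented weighted Tchebycheff norm so that the $N$ nondominated points of a discrete bicriteria problem are found with $2N-1$ subproblems and the augmentation parameter is as large as possible. We determine when fewer subproblems suffice. We consider $k\in\{2,3\}$ criteria with values in $\{0,\dots,M\}$, a black-box solver that minimizes over the unchanged feasible set, and augmentation parameters bounded below by some $\rho\le 1/(56(M+1))$.

Let $m=(M\sqrt\rho)^{k-1}$. If $N\ge2$ is at most a small constant times $m$, deterministic algorithms need, in the worst case, exactly $2N-1$ subproblems for two criteria and $3N-O(\sqrt N)$ for three. Randomization does not improve the leading term when $N=o(m)$. These lower bounds extend to a large class of quasiconvex scalarizations. On the other hand, $(k-1)N+O(m+1)$ augmented weighted Tchebycheff subproblems always suffice, deterministically for $k=2$ and in expectation for $k=3$. The number of subproblems per nondominated point therefore drops from $k$ to $k-1$ when $\rho$ falls below the order $N^{2/(k-1)}/M^2$.

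*Keywords:* Augmented weighted Tchebycheff norm; Discrete multicriteria optimization; Oracle complexity; Lower bounds

## 1. Introduction

An algorithm that generates a nondominated set has two tasks. It must find every nondominated point, and it must verify that the regions between these points are empty. Tchebycheff methods usually spend separate subproblems on the two tasks. The adaptive method of Dächert, Gorski and Klamroth [5], for example, uses $N$ subproblems for the first and $N-1$ for the second. Since a small augmentation parameter is numerically harmful, that paper maximizes it. For a box with side lengths $x$ and $y$, the maximum is of order $1/(x+y)$.

This paper asks whether other weights, reference points or augmentation terms allow one subproblem to perform both tasks. The answer depends on a second, quadratic scale. For two criteria with values up to $M$, not a single subproblem can be saved in the worst case unless the augmentation parameter is $O((N/M)^2)$. Well below this value, almost half of the subproblems can be saved. For three criteria, the corresponding threshold is $N/M^2$.

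### 1.1. Terminology and definitions

Let $k\in\{2,3\}$, let $M\geq1$ be an integer, and let $G=\{0,\dots,M\}^k$. An *instance* is a nonempty outcome set $Z\subseteq G$, and all criteria are minimized. The nondominated set is $Z_E$, and $N=|Z_E|$. Inequalities between vectors, including strict ones, and absolute values are componentwise. We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\vee$ for the componentwise maximum.

An algorithm knows $M$, but neither $Z$ nor $N$. In a *call*, it submits a function $F$, and a solver returns a minimizer of
$$\min\{F(z): z\in Z\}. \tag{1}$$
The algorithm is *exact* if it terminates with output $Z_E$ for every instance and every choice of minimizers. A *randomized* exact algorithm is a probability distribution over deterministic ones. Worst cases are taken over instances and over the solver's choice of minimizers.

The augmented weighted Tchebycheff function is $\max_i w_i|z_i-s_i|+\rho'\|z-s\|_1$, where $s\in\mathbb R^k$, $w\ge0$ and $\sum_i w_i=1$. After division by $\rho'$, the functions with $\rho'\ge\rho>0$ are
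$$F(z)=\max_i a_i|z_i-s_i|+\|z-s\|_1,\qquad a\ge0,\quad 0<\sum_i a_i\le 1/\rho. \tag{2}$$
Our algorithms use only these functions. Our lower bounds allow more.

A function $F$ has *slope ratio at most $K$* if $F(z)=\Phi(|z-s|)$ for some $s\in\mathbb R^k$ and some quasiconvex $\Phi:\mathbb R^k_{\ge0}\to\mathbb R$ with
$$t\le \Phi(y+te_i)-\Phi(y)\le Kt\qquad\text{for all }y\ge0,\ t\ge0,\ i=1,\dots,k. \tag{3}$$
For $\rho\le1$, the functions (2) have slope ratio at most $2/\rho$. The same holds if the absolute values are omitted: take $s=0$ and absorb the reference point into $\Phi$. After scaling, it also holds for individual augmentation parameters $\rho_i\in[\rho,1]$, a variant whose analysis is proposed in the conclusion of [5].

### 1.2. Literature review

The augmented weighted Tchebycheff norm is due to Steuer and Choo [14]. Ralphs et al. [13] obtain the count $2N-1$ for two criteria and note that it is asymptotically optimal, which leaves the factor two open. Parameter rules that guarantee completeness are given in [5] and, for more criteria, by Dächert [4] and Holzmann and Smith [8].

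For three criteria, Dächert and Klamroth [6] prove that $3N-2$ subproblems suffice if $N\ge3$ and bounds on the outcomes are given. Klamroth et al. [9] describe the region that remains to be searched by *local upper bounds*. Their generic method solves one subproblem per nondominated point and one per final local upper bound. There are at most $N+1$ local upper bounds for two criteria and at most $2N+1$ for three [6,9].

The smaller counts in the literature rely on additional constraints. Chalmet et al. [3] use $2N+1$ constrained problems for two criteria, but the $\varepsilon$-constraint method needs only $N+1$ [11]. For three criteria it needs $2N-1$, under the assumptions above [6]. We are not aware of earlier algorithms that attain these leading terms with (2), or of earlier lower bounds that separate the two leading terms according to the augmentation parameter.

We use several known techniques: scalarization along rays [12], box splitting at the points where such rays meet the dominated region [7], the dimension sweep of Kung et al. [10], doubling search [2], randomly shifted dyadic subdivisions as in [1], and Yao's averaging argument [15].

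### 1.3. Goals and outline

Our main result is the following.

**Theorem 1.1.** *There are absolute constants $c_0,C>0$ with the following property. Let $k\in\{2,3\}$, $0<\rho\le 1/(56(M+1))$ and $m=(M\sqrt\rho)^{k-1}$.*

*(a) Let $2\le N\le c_0m$. Every deterministic exact algorithm using slope ratios at most $2/\rho$ makes, on some instance with $N$ nondominated points, at least $2N-1$ calls if $k=2$, and at least $3N-C\sqrt N$ calls if $k=3$. Conversely, $2N-1$ and $3N+1$ calls of the form (2) suffice, respectively.*

*(b) Under the same assumptions, randomized exact algorithms need at least $kN-C\sqrt N-CN^2/m$ expected calls in the worst case.*

*(c) There is an exact algorithm that makes at most $(k-1)N+C(m+1)$ calls of the form (2) on every instance. It is deterministic for $k=2$. For $k=3$ it is randomized, and the bound holds in expectation.*

*(d) If $2\le N\le c_0M^{k-1}$, at least $(k-1)N-C\sqrt N$ calls are needed in the worst case, even with randomization and arbitrary slope ratios.*

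Taking $N$ to be a small multiple of $m$ in (b) shows that the additive term in (c) has optimal order for large $m$. Table 1 displays the resulting thresholds.

**Table 1.** Optimal worst-case expected number of calls of the form (2), for $N\to\infty$, $N\le c_0M^{k-1}$ and $\rho\le1/(56(M+1))$.

| $k$ | Threshold $\rho^\star$ | $\rho/\rho^\star\to\infty$ | $\rho/\rho^\star\to0$ |
|---|---|---|---|
| 2 | $N^2/M^2$ | $(2+o(1))N$ | $(1+o(1))N$ |
| 3 | $N/M^2$ | $(3+o(1))N$ | $(2+o(1))N$ |

Section 2 proves the lower bounds. Section 3 develops the algorithms and completes the proof of Theorem 1.1. Section 4 concludes.

## 2. Lower bounds on the number of subproblems

Throughout this section, all submitted functions have slope ratio at most $K$. A call with optimal value $\alpha$ *covers* a point $z\in G$ if $F(z)<\alpha$.

**Lemma 2.1.** *Let $N\ge2$. In every run of an exact algorithm, each nondominated point is returned by some call. Moreover, each $y\in G$ for which no $z\in Z$ satisfies $z\le y$ is covered by some call.*

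**Proof.** If $p\in Z_E$ is never returned, the run is also valid for $Z\setminus\{p\}$. If $y$ is never covered, the run is also valid for $Z\cup\{y\}$. In both cases the nondominated set changes. □

We will show that, when the nondominated points are about $h$ apart and $K$ is small compared with $h^2$, the calls that find them cannot also complete the required covering.

### 2.1. A family of instances

**Lemma 2.2.** *For every $N\ge2$ there are an integer $S$ with $S+1\le7N^{1/(k-1)}$ and sets $B,U\subset\mathbb Z^k_{\ge0}$ with the following properties.*

1. *$|B|=N$. Moreover, $|U|=N-1$ if $k=2$, and $|U|\ge2N-12\sqrt N-6$ if $k=3$.*
2. *All points of $B$ have coordinate sum $S$. All points of $U$ have coordinate sum $S+1$ if $k=2$, and $S+3$ if $k=3$.*
3. *For each $u\in U$, exactly $k$ points $b\in B$ satisfy $b\le u$. They can be named $b^1(u),\dots,b^k(u)$ so that $b^i_i(u)=u_i$ and $b^i_j(u)<u_j$ for $j\ne i$.*
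4. *For each $b\in B$ and each $i$, at most two $u\in U$ satisfy $b^i(u)=b$.*

**Proof.** For $k=2$, let $B$ consist of the nonnegative integer vectors with sum $S=N-1$, and let $U$ consist of the positive integer vectors with sum $N$.

For $k=3$, let $B_n$ consist of the nonnegative integer vectors with sum $3n$ whose coordinates are congruent modulo 3. Counting by residue gives $|B_n|=3n(n+1)/2+1$. Choose $n$ with $|B_n|\le N<|B_{n+1}|$, so that $n\le\sqrt N$. Put $S=3n+3$, and choose an $N$-element set $B$ with
$$B_n+\mathbf 1\subseteq B\subseteq B_{n+1}.$$
Let $U$ consist of the integer vectors $u\ge3\cdot\mathbf 1$ with sum $S+3$ and pairwise distinct residues modulo 3. Then $|U|=6\binom n2\ge2N-12n-6$.

If $b\in B$ and $b\le u$, then $u-b$ is nonnegative, has sum 3 and has distinct entries. It is therefore a permutation of $(0,1,2)$. Exactly three permutations $\pi$ make the coordinates of $u-\pi$ congruent. Their zeros are in different positions, and the three points $u-\pi$ lie in $B_n+\mathbf 1$. Finally, only two permutations have their zero in position $i$. □

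Following [9], we call the points $b^i(u)$ the *defining points* of $u$.

Fix an integer $h\ge1$ with $40h(S+1)\le M$, and put $g=40h$. For *offsets* $\xi(b)\in\{1,\dots,h\}^k$, define
$$p(b)=gb+\xi(b),\qquad Z=\{z\in G: z\ge p(b)\text{ for some }b\in B\}. \tag{4}$$
The nondominated points of $Z$ are exactly the $N$ points $p(b)$.

For $u\in U$, define a neighborhood $W(u)\subseteq G$ and a point $c(u)\in W(u)$ by
$$W(u)=\{z\in\mathbb Z^k:\|z-gu\|_\infty\le3h\},\qquad c_i(u)=p_i(b^i(u))-1.$$
If $b\not\le u$, no point $z\in W(u)$ satisfies $z\ge p(b)$. Furthermore, $p_j(b^i(u))\le gu_j-39h$ for $j\ne i$. Hence
$$Z\cap W(u)=\{z\in W(u):z\not\le c(u)\}. \tag{5}$$
For each $i$, let $j$ be the cyclic successor of $i$ in $\{1,\dots,k\}$, and put
$$c^i(u)=c(u)-(2h+1)e_j\in W(u).$$
We call $c(u)$ and $c^i(u)$ the two *$i$-witnesses* of $u$. They lie outside the upward closed set $Z$, so Lemma 2.1 requires both to be covered.

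We also fix the solver's behavior. For a call $F=\Phi(|\cdot-s|)$, let $\hat s_j$ be the smallest nearest point to $s_j$ in $\{0,\dots,M\}$. The point $p(b)\vee\hat s$ minimizes every $|z_j-s_j|$, and hence $F$, over $\{z\in G:z\ge p(b)\}$. The *owner* of the call is the first $b$, in a fixed order of $B$, that minimizes $F(p(b)\vee\hat s)$. The solver returns $p(b)\vee\hat s$ for this $b$.

### 2.2. Properties of a single subproblem

A call *visits* $u\in U$ if it covers a point of $W(u)$. Quasiconvexity makes visits local.

**Lemma 2.3.** *A call visits at most one $u\in U$. If it visits $u$, its owner is a defining point of $u$.*

**Proof.** Let the call have optimal value $\alpha$, and let $z\in W(u)$ satisfy $F(z)<\alpha$. If either assertion fails, there is a point $z'\in G$ with
$$F(z')\le\alpha,\qquad \sum_j z'_j\ge gS,\qquad z'_l\ge gu_l+37h\ \text{ for some }l.$$
Indeed, we can take a covered point of $W(u')$ with $u'\ne u$, or the returned point if its owner $b$ satisfies $b\not\le u$.

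Put $d=z'-z$, and let $d_i$ be its largest coordinate. Then $d_i\ge34h$. Since $\sum_jz_j\le gS+129h$, we have $\sum_jd_j\ge-4d_i$. Consequently $d_j\ge-6d_i$ for every $j$.

Let $\theta=5h/d_i\in(0,1)$, $y=z+\theta d$ and $p=p(b^i(u))$. Then
$$y_i\ge gu_i+2h>p_i,\qquad y_j\ge gu_j-33h\ge p_j\quad(j\ne i).$$
Consider $x=p\vee\hat s\in Z$ and $Y=(1-\theta)|z-s|+\theta|z'-s|$. We claim that $|x-s|\le Y$, with strict inequality in coordinate $i$.

If $x_j=\hat s_j$, then $x_j$ is at least as close to $s_j$ as both $z_j$ and $z'_j$. For $j=i$ it is strictly closer than one of them, since $z_i$ and $z'_i$ differ by more than one. If $x_j\ne\hat s_j$, then $s_j<x_j=p_j\le y_j$. Thus $|x_j-s_j|\le|y_j-s_j|\le Y_j$, again strictly for $j=i$.

This proves the claim. By (3) and quasiconvexity,
$$F(x)<\Phi(Y)\le\max\{F(z),F(z')\}\le\alpha,$$
contradicting $x\in Z$. □

The next lemma is the source of the quadratic scale. Fix $u$, $i$ and all coordinates of $c(u)$ except the $i$-th. Let $t=\xi_i(b^i(u))$ vary in $\{1,\dots,h\}$, and write $c(t)$ and $c^i(t)$ for the $i$-witnesses. For a fixed function $F$, put
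$$\beta_t=\min\{F(z):z\in W(u),\ z\not\le c(t)\}.$$
By (5), $\beta_t$ bounds the optimal value of $F$ from above, whatever the remaining offsets are.

**Lemma 2.4.**

*(i) Fewer than $K/h+1$ values of $t$ satisfy $\max\{F(c(t)),F(c^i(t))\}<\beta_t$.*

*(ii) For fixed $\alpha\in\mathbb R$, at most two values of $t$ satisfy $\min\{F(c(t)),F(c^i(t))\}<\alpha\le\beta_t$.*

**Proof.** (i) Let $t$ satisfy the condition, write $c=c(t)$, and let $j$ be the successor of $i$. We have
$$F(c-(2h+1)e_j)<\beta_t\le F(c+e_j).$$
Thus $s_j$ is closer to $c_j-2h-1$ than to $c_j+1$, which means $s_j<c_j-h$. Property (3) now gives
$$F(c+e_i)\ge F(c+e_i-he_j)+h\ge\beta_t+h>F(c)+h. \tag{6}$$

Suppose that $n\ge1$ values satisfy the condition, the smallest being $t_0$ and the largest $t_1$. By (6), $|c_i(t)-s_i|$ increases when $t$ passes from $t_0$ to $t_0+1$. It then keeps increasing, and so does $F(c(t))$. Applying (6) at the $n-1$ values below $t_1$ yields
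$$F(c(t_0))+(n-1)h\le F(c(t_1))<\beta_{t_1}\le F(c(t_0)+e_j)\le F(c(t_0))+K.$$
Hence $(n-1)h<K$.

(ii) Suppose that $t<t'$ both satisfy the condition. Both witnesses for $t'$ lie in $W(u)$ and exceed $c(t)$ in coordinate $i$. Their values are therefore at least $\beta_t\ge\alpha$, a contradiction. So there is in fact at most one such value. □

### 2.3. Deterministic algorithms

The first call owned by $b$ *reveals* $b$. All other calls are *surplus*. We say that $u$ is *paid* once a surplus call has visited it.

Every $p(b)$ must be returned, and only a call owned by $b$ can return it. Hence there are exactly $N$ revealing calls, and Lemma 2.3 gives
$$\text{number of calls}\ \ge\ N+|\{u\in U:u\text{ is eventually paid}\}|. \tag{7}$$

A call is *critical for $(u,i)$* if

- it reveals $b^i(u)$, and all other defining points of $u$ were revealed earlier;
- $u$ is not yet paid; and
- each $i$-witness of $u$ is covered by this call or an earlier one.

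**Lemma 2.5.** *If no call is critical for any pair $(u,i)$ with a given $u$, then $u$ is eventually paid. If a call is critical for $(u,i)$, the earlier calls visiting $u$ are among the $k-1$ calls that revealed its other defining points, and at least one of the following holds:*

*(A) the critical call covers both $i$-witnesses;*

*(B) one of these earlier calls covers an $i$-witness.*

**Proof.** Consider the call that reveals the last defining point of $u$. If it is not critical and $u$ is not yet paid, a witness remains uncovered. A later call must cover it and therefore visits $u$. By Lemma 2.3 the owner of this later call has already been revealed, so the call is surplus.

For the second statement, no earlier call visiting $u$ is surplus. By Lemma 2.3, each of them reveals a defining point of $u$. The alternatives follow from the definition of a critical call. □

**Theorem 2.6.** *Let $h\ge\sqrt{2K}+11$ and $40h(S+1)\le M$. Every deterministic exact algorithm makes at least $N+|U|$ calls on some instance (4).*

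**Proof.** An adversary starts with all offsets equal to 1. When a call is submitted, the adversary evaluates it for the current offsets. As long as it is critical for some $(u,i)$, the adversary raises $\xi_i(b^i(u))$ by one, charges this raise to $u$, and evaluates the call again. It answers once the call is no longer critical.

Only points that own no earlier call are moved, and their values $F(p(b)\vee\hat s)$ cannot decrease. All earlier calls therefore keep their owners, answers and optimal values. They also remain noncritical, since criticality involves only the history and the offsets of points already revealed.

We bound the number of raises charged to a fixed $u$. They all have the same index $i$, and they occur at distinct values of $t=\xi_i(b^i(u))$. The other defining points of $u$ no longer move, so Lemma 2.4 applies.

By Lemma 2.4(ii), alternative (B) accounts for at most $2(k-1)\le4$ raises.

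If (A) occurs, the current call visits $u$. It continues to do so during further raises, because its optimal value cannot decrease. When it is answered, it either reveals $b^i(u)$ or pays $u$, by Lemma 2.3. No later call can then be critical for $u$. Thus (A) occurs for only one function $F$, and by Lemma 2.4(i) it accounts for fewer than $K/h+1$ raises.

By Lemma 2.2(4), each offset is therefore raised fewer than
$$2(K/h+5)\le h-1$$
times. This count includes every raise requested while all offsets are at most $h$, so no offset ever exceeds $h$.

The answers form a run on the final instance, and this run has no critical call. Lemma 2.5 and (7) complete the proof. □

### 2.4. Randomized algorithms

**Theorem 2.7.** *Let $h\ge1$ and $40h(S+1)\le M$. Every exact algorithm makes at least $|U|$ calls on each instance (4). For every randomized exact algorithm, there is an instance (4) on which the expected number of calls is at least*
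$$N+|U|\left(1-\frac{k^2(K+3h)}{h^2}\right).$$

**Proof.** The first statement holds because every $c(u)$ must be covered and each call visits at most one $u$.

For the second, choose all offsets independently and uniformly. By averaging, it suffices to consider a deterministic algorithm. Fix $(u,i)$ and all offsets except $t=\xi_i(b^i(u))$. The *reference run* is the run on the instance obtained by deleting $b^i(u)$ from $B$, with the same solver rule. It does not depend on $t$.

Before the call that reveals $b^i(u)$, the actual run and the reference run have the same functions, owners, answers and optimal values. The revealing call is also submitted in the reference run, where its optimal value is at least as large.

Suppose that this call is critical for $(u,i)$. By Lemma 2.5, the call occurring in (A) or (B) is among the first $k$ calls that visit $u$ in the reference run. For each of these calls, Lemma 2.4 allows fewer than $K/h+1$ values of $t$ in case (A), and at most two in case (B).

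A critical call for $(u,i)$ thus has probability at most $k(K/h+3)/h$. Summing over $i$ and applying Lemma 2.5 and (7) proves the bound. □

## 3. Algorithms with fewer subproblems

In this section $\rho\le1/(56(M+1))$, and all calls have the form (2). We write $\bar z=(z_2,\dots,z_k)$ and compare the *keys*
$$\kappa(z)=(z_1,\ z_2+\dots+z_k)$$
lexicographically.

### 3.1. Parameter choice

The first choice is a standard use of integrality, as in [4,5].

**Lemma 3.1.** *For $u\in\mathbb Z^k$, one call $\mathrm{RAY}(u)$ returns a nondominated point minimizing $\max_i(z_i-u_i)$ over $Z$. In particular, it decides whether some $z\in Z$ satisfies $z<u$.*

**Proof.** Take $a_i=kM+1$ and $s=u-\lambda\mathbf 1$, with $\lambda$ large enough that $s\le0$. Then $\sum_i a_i\le1/\rho$. Up to a constant, (2) equals
$$(kM+1)\max_i(z_i-u_i)+\sum_i z_i$$
on $G$. The last sum varies by at most $kM$, and the function is strictly increasing in each coordinate. □

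The second choice imitates a lexicographic $\varepsilon$-constraint problem in a window of length $T$ and width $r$. It needs $1/\rho$ to be of order $rT$.

**Lemma 3.2.** *Let $t\in\mathbb Z$, $v=(v_2,\dots,v_k)\in\mathbb Z^{k-1}$, and let $T,r\ge1$ be integers with*
$$2r+2(k-1)(2r+1)T\le1/\rho. \tag{8}$$
*Suppose that no $z\in Z$ satisfies $z_1<t$ and $\bar z<v$. Put*
$$D=\{z: t\le z_1<t+T,\ \ v-r\mathbf 1\le\bar z<v\}.$$
*There is a call $\mathrm{SWEEP}(t,T,v,r)$ with one of two recognizable outcomes. Either it fails, and $Z\cap D=\emptyset$. Or it succeeds, and returns $z\in Z$ with $t\le z_1<t+T$, $\bar z<v$, and $\kappa(z)\le\kappa(z')$ for all $z'\in Z\cap D$.*

**Proof.** Put $A=(2r+1)T$ and choose
$$a_1=2r,\quad s_1=t-A,\qquad a_j=2A,\quad s_j=v_j-r-1\quad(j\ge2).$$
By (8), these parameters are allowed. We declare success if the optimal value is less than $(2r+2)A$.

Let $z\in Z$. If $|z_j-s_j|\ge r+1$ for some $j\ge2$, then $F(z)\ge(2r+2)A$. Otherwise $\bar z<v$, and hence $z_1\ge t$. The maximum in (2) is then attained in the first coordinate, so
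$$F(z)=(2r+1)(A+z_1-t)+\sigma(z),\qquad \sigma(z)=\sum_{j\ge2}|z_j-s_j|\le2r.$$
This value is less than $(2r+2)A$ exactly when $z_1<t+T$. In particular, all points of $Z\cap D$ have values below the threshold.

Below the threshold, $F$ orders points lexicographically by $(z_1,\sigma(z))$. Finally, $\sigma(z)\ge\sum_{j\ge2}(z_j-s_j)$, with equality on $D$. This gives the assertion about keys. □

Condition (8) holds whenever $14rT\le1/\rho$.

### 3.2. The bicriteria case

We first cut the boundary of the dominated region into short pieces, and then sweep each piece.

**Theorem 3.3.** *For $k=2$, there is a deterministic exact algorithm that makes at most $N+5M\sqrt\rho+3$ calls.*

**Proof.** Put $L=\lfloor\rho^{-1/2}\rfloor-1$ and $J=\lceil2M/L\rceil$. Since $\rho^{-1/2}>10$, we have $L\ge0.8\rho^{-1/2}$.

For $j=0,\dots,J$, let $d_j=-M+jL$ and call $\mathrm{RAY}((d_j,0))$. Denote the answer by $q^j$, and put
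$$\mu_j=\min_{z\in Z}\max\{z_1-d_j,z_2\},\qquad y^j=(d_j+\mu_j,\ \mu_j).$$
Then $q^j\le y^j$, and no $z\in Z$ satisfies $z<y^j$. For $j<J$, the box
$$D_j=\{z:y^j_1\le z_1<y^{j+1}_1,\ \ \mu_{j+1}\le z_2<\mu_j\}$$
has side lengths $r_j=\mu_j-\mu_{j+1}\in[0,L]$ and $T_j=L-r_j$. These boxes are disjoint. Because no feasible point lies strictly below $y^j$ or $y^{j+1}$,
$$\{z\in Z:z_1<y^{j+1}_1,\ z_2<\mu_j\}\subseteq D_j. \tag{9}$$

Let $z$ be nondominated, and choose $j$ with $d_j\le z_1-z_2\le d_{j+1}$. If $z_2\ge\mu_j$, then $z\ge y^j$, so $z=q^j$. If $z_1\ge y^{j+1}_1$, then $z\ge y^{j+1}$, so $z=q^{j+1}$. Otherwise $z\in D_j$ by (9). It remains to search the boxes with $r_j,T_j\ge1$.

For such a box, start with $v=\mu_j$ and call $\mathrm{SWEEP}(y^j_1,T_j,v,r_j)$. After each success with answer $z$, record $z$, put $v=z_2$ and repeat. Stop at the first failure. The emptiness assumption of Lemma 3.2 holds because $v\le\mu_j$. Condition (8) holds because
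$$4r_jT_j+2(r_j+T_j)\le L^2+2L\le1/\rho.$$

By (9), the window contains all feasible points with $z_1<y^{j+1}_1$ and $z_2<v$. Each success returns their lexicographic minimum. The sweep therefore lists exactly the nondominated points in $D_j$, followed by one failure. The total number of calls is at most $N+2J+1\le N+5M\sqrt\rho+3$. □

### 3.3. The tricriteria case

We generate the nondominated points in the order of their keys and maintain the staircase formed by their projections. Each step of this staircase receives its own window. The windows must be wide enough to contain the next point, but most of them must be narrow, so that they can be long in the first coordinate.

For $P\subseteq Z_E$, consider the planar points $\bar p$, $p\in P$, together with $(0,M+1)$ and $(M+1,0)$. Their coordinates are indexed by 2 and 3. Delete every point that is strictly dominated by another one, and sort the remaining points $q^0,\dots,q^n$ by $\delta(q)=q_2-q_3$. Along this list, $q_2$ is nondecreasing, $q_3$ is nonincreasing, and $\delta$ is strictly increasing.

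A *step* is a pair $\gamma=(q^{l-1},q^l)$ of consecutive entries. Its *apex* and *arc* are
$$v_\gamma=(q^l_2,\ q^{l-1}_3),\qquad I_\gamma=[\delta(q^{l-1}),\delta(q^l)].$$
The arc lengths $\ell_\gamma\ge1$ sum to $2M+2$.

A point $y\in\{0,\dots,M\}^2$ satisfies $\bar p\not\le y$ for all $p\in P$ if and only if $y<v_\gamma$ for some step. For the forward implication, take the first $l$ with $q^l_2>y_2$. The converse follows from the monotonicity of the list.

The steps with $y<v_\gamma$ are consecutive, and their inner endpoints are exactly the entries strictly dominated by $y$. Inserting such a point $y$ therefore replaces these steps by exactly two new ones.

Let $H=\lfloor\log_2(2M+2)\rfloor$, and draw $\omega$ uniformly from $\{0,\dots,2^H-1\}$. For a step $\gamma$, let $j\in\{0,\dots,H\}$ be largest such that $I_\gamma$ contains an integer congruent to $\omega$ modulo $2^j$. Put
$$r_\gamma=2^{j+1},\qquad T_\gamma=\left\lfloor\frac1{14\rho r_\gamma}\right\rfloor. \tag{10}$$
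Since $r_\gamma\le4(M+1)$, we have $T_\gamma\ge1$, and (8) holds.

**Lemma 3.4.** *If $y\in\{0,\dots,M\}^2$ lies strictly below some apex, then some step $\gamma$ satisfies $v_\gamma-r_\gamma\mathbf 1\le y<v_\gamma$.*

**Proof.** Let the steps whose apex lies strictly above $y$ run from $q^a$ to $q^b$. By maximality of this run, or by the choice of the two end points of the list, $q^a_2\le y_2$ and $q^b_3\le y_3$. Every apex $v$ in the run thus satisfies
$$(v_2-y_2)+(v_3-y_3)\le\delta(q^b)-\delta(q^a)=:\ell.$$
Choose $j$ with $2^j\le\ell<2^{j+1}$. Then $j\le H$. The arcs of the run cover an interval of length $\ell$, so one of them contains an integer congruent to $\omega$ modulo $2^j$. Its step has $r_\gamma>\ell$. □

For a step $\gamma$, define
$$\tau_\gamma=\min\big(\{z_1:z\in Z,\ \bar z<v_\gamma\}\cup\{M+1\}\big).$$
In Algorithm 1, each step carries a *label*. This is the key of a stored candidate, an *alarm* of the form $(t,-1)$, or $\infty$. Labels are compared lexicographically, with $\infty$ largest.

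To *open $\gamma$ at $t$*, put $t_\gamma=t$ and call $\mathrm{SWEEP}(t,T_\gamma,v_\gamma,r_\gamma)$. On success, store the answer as the candidate of $\gamma$. On failure, assign the alarm $(t+T_\gamma,-1)$ if $t+T_\gamma\le M$, and the label $\infty$ otherwise.

**Algorithm 1.** Generating the nondominated set for three criteria.

**Input:** $M$, $\rho$ and a solver for (1).
**Output:** $P=Z_E$.

1. Draw $\omega$, put $P=\emptyset$, and open the only step at $0$.
2. If all current labels are $\infty$, return $P$. Otherwise select a current step $\gamma$ with least label.
3. If $\gamma$ has a candidate $z$, add $z$ to $P$, update the staircase, open the two new steps at $z_1$, and go to 2.
4. Otherwise $\gamma$ has an alarm. Use calls $\mathrm{RAY}((t_\gamma+nT_\gamma,v_\gamma))$, first with $n=2,4,8,\dots$ and then by bisection, to find $n^\star=\lfloor(\tau_\gamma-t_\gamma)/T_\gamma\rfloor$. If a test with $t_\gamma+nT_\gamma>M$ is negative, then $\tau_\gamma=M+1$; in this case assign the label $\infty$ and go to 2.
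5. Call $\mathrm{SWEEP}(t_\gamma+n^\star T_\gamma,T_\gamma,v_\gamma,r_\gamma)$. On success, store the answer as the candidate of $\gamma$. On failure, assign the label $\infty$. Go to 2.

**Lemma 3.5.** *For every $\omega$, Algorithm 1 returns $Z_E$ and adds its points in nondecreasing order of keys. An alarm of $\gamma$ is processed only if $\tau_\gamma-t_\gamma\ge T_\gamma$.*

**Proof.** Let $R=\{z\in Z:p\not\le z\text{ for all }p\in P\}$. We show by induction that every added point minimizes $\kappa$ over the current set $R$. Such a point is nondominated, because a point dominating it would also belong to $R$ and have a smaller key.

By the induction hypothesis, $z_1\ge p_1$ for all $z\in R$ and $p\in P$. Hence
$$R=\{z\in Z:\bar z<v_\gamma\text{ for some current step }\gamma\}. \tag{11}$$
In particular $\tau_\gamma\ge t_\gamma$, so Lemma 3.2 applies when a step is opened. It applies in line 5 by the choice of $n^\star$.

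Suppose that $R\ne\emptyset$, and let $z^\star$ minimize $\kappa$ over $R$. Lemma 3.4 gives a step $\gamma$ with $v_\gamma-r_\gamma\mathbf 1\le\bar z^\star<v_\gamma$. By (11), $\tau_\gamma=z^\star_1$.

If $\tau_\gamma<t_\gamma+T_\gamma$, or if the alarm of $\gamma$ has been processed, then $z^\star$ lies in the window of the last sweep for $\gamma$. Thus $\gamma$ has a candidate with key at most $\kappa(z^\star)$. Otherwise $\gamma$ has an alarm smaller than $\kappa(z^\star)$.

The least label is therefore at most $\kappa(z^\star)$, and the algorithm does not stop. If this label belongs to a candidate, that candidate lies in $R$ by (11) and minimizes $\kappa$. If it is the alarm of a step $\gamma'$, then $t_{\gamma'}+T_{\gamma'}\le z^\star_1\le\tau_{\gamma'}$.

If $R=\emptyset$, no current step has a candidate, and every current step has $\tau_\gamma=M+1$. The claim about alarms again holds. Since each step has at most one alarm, the algorithm terminates. □

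**Theorem 3.6.** *For $k=3$, Algorithm 1 is exact and makes at most $2N+1+3080\,\rho(M+1)^2$ calls in expectation.*

**Proof.** Exactly $2N+1$ steps are opened, at one call each. It remains to bound the cost of the alarms.

Call $\lambda_\gamma=\tau_\gamma-t_\gamma$ the *lifetime* of $\gamma$, and put $x_\gamma=\lambda_\gamma/T_\gamma$. By Lemma 3.5, there is no further cost if $x_\gamma<1$. Otherwise doubling, bisection and the second sweep take at most
$$2+2\log_2x_\gamma\le4\sqrt{x_\gamma} \tag{12}$$
calls.

For $t=0,\dots,M$, let $\Gamma_t$ be the set of steps of the staircase of $\{z\in Z_E:z_1\le t\}$. A step $\gamma$ is removed by the first added point $z$ with $\bar z<v_\gamma$, if there is one. By Lemma 3.5, this point has $z_1=\tau_\gamma$. Hence $\gamma\in\Gamma_t$ exactly when $t_\gamma\le t<\tau_\gamma$.

It follows that the steps with positive lifetime, their arcs and their lifetimes depend only on $Z$. They do not depend on $\omega$ or on the solver's choices. Moreover,
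$$\sum_\gamma\ell_\gamma\lambda_\gamma=\sum_{t=0}^M\sum_{\gamma\in\Gamma_t}\ell_\gamma=2(M+1)^2. \tag{13}$$

Fix a step with positive lifetime, and put $\eta=28\rho\lambda_\gamma$. By (10), $x_\gamma\le\eta r_\gamma$. The arc of $\gamma$ contains $\ell_\gamma+1$ integers, so for each possible width $r$,
$$\Pr(r_\gamma=r)\le\frac{\ell_\gamma+1}{r/2}\le\frac{4\ell_\gamma}{r}.$$
Summing (12) over the powers of two $r\ge1/\eta$, the expected alarm cost of $\gamma$ is at most
$$\sum_r\frac{4\ell_\gamma}{r}\cdot4\sqrt{\eta r}\le\frac{16\,\ell_\gamma\eta}{1-2^{-1/2}}\le1540\,\rho\,\ell_\gamma\lambda_\gamma.$$
Together with (13), this proves the theorem. □

### 3.4. Summary

**Proof of Theorem 1.1.** Part (c) follows from Theorems 3.3 and 3.6. Part (d) follows from Lemma 2.2 and the first statement of Theorem 2.7, with $h=1$. That statement does not use the upper bound in (3).

For the lower bounds in (a) and (b), put $K=2/\rho$ and $h=\lfloor M/(40(S+1))\rfloor$. By Lemma 2.2,
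$$\frac{M}{40(S+1)}\ge\frac{(m/N)^{1/(k-1)}}{280\sqrt\rho}.$$
For sufficiently small $c_0$, the assumption $N\le c_0m$ thus gives $h\ge\sqrt{2K}+11$. Theorem 2.6 yields the lower bounds in (a). Since $h\le M\le K$, we also have
$$\frac{K+3h}{h^2}=O\big((N/m)^{2/(k-1)}\big)=O(N/m),$$
and Theorem 2.7 yields (b).

The upper bounds in (a) come from the known methods. For $k=2$, the calls with $s=0$ and $a=(M,0)$ or $a=(0,M)$ return the two lexicographic minima. Applying RAY to the componentwise maximum of two adjacent known points then either finds a new nondominated point between them or proves that there is none. The total is $2+(N-2)+(N-1)=2N-1$, as in [5,13]. For $k=3$, RAY performs the search below a local upper bound in the generic method of [9], which needs at most $N+(2N+1)$ such searches. □

## 4. Conclusion

For $2\le N\le c_0M\sqrt\rho$, the count $2N-1$ of [5] is exactly optimal for deterministic algorithms in our model. Neither freely placed reference points, nor individual parameters $\rho_i\in[\rho,1]$, nor any other scalarization of slope ratio at most $2/\rho$ saves a subproblem in the worst case. When $N$ is large and much larger than $M\sqrt\rho$, the same norm needs only $N+o(N)$ subproblems. Three criteria show the analogous transition from $3N$ to $2N$.

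The lower bounds concern black-box minimization over the unchanged feasible set. They do not apply to subproblems with added objective constraints, including the box-constrained variants in [5], or to algorithms that exploit the description of the feasible set. The upper bounds assume an exact solver and count subproblems rather than running time. Two questions remain open for three criteria: whether the additive term $O(\rho M^2)$ can be attained deterministically, and whether the term $O(\sqrt N)$ in the lower bound can be replaced by a constant.
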